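# A Short Proof of Strong Convergence for a Steepest-Descent Method over Common Zeros of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method of Vu Thi Ngoc applies finitely many relaxed resolvents in turn and then takes a steepest-descent step. It solves a strongly monotone, Lipschitz continuous variational inequality over the common zeros of maximal monotone operators in a real Hilbert space. Strong convergence holds when a common zero exists, the step sizes vanish and have divergent sum, the resolvent parameters are bounded away from zero, and the relaxation parameters lie in a compact subset of $(0,1]$. We give a short proof of this theorem. A single inequality shows that every sufficiently late iteration either contracts the error or ends in a prescribed neighborhood of the solution, and an induction finishes the argument. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no separate treatment of monotone and nonmonotone errors.

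**Keywords:** Common zeros, maximal monotone operators, variational inequalities, hybrid steepest-descent method, strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. An operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ with graph $\mathcal G(\mathcal A)$ is *monotone* if
$$\langle v-v',u-u'\rangle\ge0\qquad\text{for all }(u,v),(u',v')\in\mathcal G(\mathcal A).$$
It is *maximal monotone* if no pair can be added to the graph without destroying this property. In that case, by Minty's theorem [1], the resolvent $\mathcal J_r^{\mathcal A}=(I+r\mathcal A)^{-1}$ is single-valued and defined on all of $\mathcal H$ for each $r>0$. Rockafellar [2] showed that iterating resolvents, with parameters bounded away from zero, gives weak convergence to a point of $\operatorname{Zer}(\mathcal A)=\{x\mid0\in\mathcal Ax\}$ when this set is nonempty. Güler [3] showed that strong convergence can fail.

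Consider maximal monotone operators $\mathcal A_1,\dots,\mathcal A_N$ with
$$\mathcal C:=\bigcap_{i=1}^N\operatorname{Zer}(\mathcal A_i)\ne\emptyset .$$
Let $\mathcal F:\mathcal H\to\mathcal H$ be $\eta$-strongly monotone and $L$-Lipschitz continuous, where $\eta,L>0$:
$$\langle\mathcal Fx-\mathcal Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\|\mathcal Fx-\mathcal Fy\|\le L\|x-y\|\qquad(x,y\in\mathcal H).$$
We seek $x^*\in\mathcal C$ such that
$$\langle\mathcal Fx^*,x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal C.\tag{VIP}$$

Building on Yamada's hybrid steepest-descent method [4] and on work of Ceng et al. [5], Ngoc [6] proposed Algorithm 1 below for this problem and proved its strong convergence. That proof rests on seven lemmas. It first bounds the iterates, and then treats two cases according to whether the error is eventually monotone, using the sequence lemmas of Xu [7] and Maingé [8].

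The shortest earlier route known to us uses a lemma of Saejung and Yotkaew [9] or of He and Yang [10]. One still bounds the iterates, derives a recursion and a residual estimate, and verifies a condition along subsequences. The two cases are then handled inside the proof of the lemma. General convergence theorems for sequences of mappings are also available [11], as is a reduction of the steepest-descent method to Halpern's iteration [12], but these move the main work into the theorem being applied.

Our proof removes the boundedness step and the two cases. We treat the descent step as the $(N+1)$-st move of each iteration and apply one identity to all the moves. At an iteration that fails to contract the error by a prescribed factor, the resulting inequality bounds the new iterate and makes every move small. Weak compactness is needed only at those iterations.

Several ingredients have precedents. Examining the iterations that fail to make progress is Maingé's idea [8]. Dividing a residual by the step size is a familiar device; see, for example, Colao and Foglia [13, Section 3], who combine it with a boundedness lemma and Maingé's two cases. The principle that an error which is either small or decreasing must tend to zero appears in Kohlenbach and Powell [14, Section 3.2]. Our contribution is the direct derivation of such an alternative for Algorithm 1.

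Section 2 records two standard facts. Section 3 contains the algorithm and the proof, and Section 4 gives an explicitly solvable example.

## 2. Preliminaries

**Lemma 1.** *If $\mathcal A$ is maximal monotone, then $0\in\mathcal Ax$ if and only if $\langle v,u-x\rangle\ge0$ for all $(u,v)\in\mathcal G(\mathcal A)$.*

This is the definition of maximal monotonicity applied to the pair $(x,0)$. In particular, $\mathcal C$ is closed and convex.

**Lemma 2.** *Under the assumptions of Section 1, (VIP) has exactly one solution.*

This is classical (see [12, Remark 2.3 and Lemma 2.4]). The solutions are the fixed points of $P_{\mathcal C}(I-\eta L^{-2}\mathcal F)$, where $P_{\mathcal C}$ is the metric projection. Expanding the square shows that this map is a contraction with constant $\sqrt{1-\eta^2/L^2}$.

The only other result we use is that every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.

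## 3. Main Results

**Algorithm 1** ([6]).

*Step 0.* Fix $\mu>0$ and parameters such that, for all $k\ge0$ and $1\le i\le N$,

- (A1) $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;
- (A2) $\beta_k^i\ge\beta$ for some constant $\beta>0$;
- (A3) $a\le\gamma_k^i\le1$ for some constant $a>0$.

*Step 1.* Take any $x_0\in\mathcal H$ and $k=0$.

*Step 2.* Starting from $z_k^0=x_k$, form
$$z_k^i=(1-\gamma_k^i)z_k^{i-1}+\gamma_k^i\mathcal J_{\beta_k^i}^{\mathcal A_i}z_k^{i-1},\qquad i=1,\dots,N.$$

*Step 3.* Put $x_{k+1}=z_k^N-\alpha_k\mu\mathcal Fz_k^N$, increase $k$ by one, and return to Step 2.

In [6] it is also assumed that $\mu<2\eta/L^2$, $\alpha_k<1$ and $\gamma_k^i\le b<1$. We do not need these restrictions, so the next theorem contains Theorem 1 of [6].

**Theorem 1.** *Let $\mathcal A_1,\dots,\mathcal A_N$ be maximal monotone operators on a real Hilbert space $\mathcal H$ with a common zero, and let $\mathcal F:\mathcal H\to\mathcal H$ be $\eta$-strongly monotone and $L$-Lipschitz continuous. Under (A1)–(A3), the iterates $x_k$ of Algorithm 1 converge in norm to the solution $x^*$ of (VIP).*

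*Proof.* Put $t_k=\mu\alpha_k$, $z_k^{N+1}=x_{k+1}$, and
$$r_k=\|x_k-x^*\|,\qquad d_k=\Big(\sum_{i=1}^{N+1}\|z_k^{i-1}-z_k^i\|^2\Big)^{1/2},\qquad g_k=\langle\mathcal Fx^*,x^*-x_{k+1}\rangle .$$
Since $t_k\to0$, we may consider only indices $k$ so large that $4L^2t_k\le\eta$.

For $1\le i\le N$, let $u_k^i=\mathcal J_{\beta_k^i}^{\mathcal A_i}z_k^{i-1}$ and $v_k^i=(z_k^{i-1}-u_k^i)/\beta_k^i$. Then
$$v_k^i\in\mathcal A_iu_k^i,\qquad z_k^{i-1}-z_k^i=\gamma_k^i\beta_k^iv_k^i,\qquad z_k^i=u_k^i+(1-\gamma_k^i)\beta_k^iv_k^i.\tag{1}$$

**Step 1.** *We show that*
$$r_k^2-(1+\eta t_k)r_{k+1}^2\ \ge\ \tfrac12\big(d_k^2+\eta t_kr_{k+1}^2-4t_kg_k\big).\tag{2}$$

Sum the identity
$$\|z_k^{i-1}-x^*\|^2-\|z_k^i-x^*\|^2=\|z_k^{i-1}-z_k^i\|^2+2\langle z_k^{i-1}-z_k^i,\,z_k^i-x^*\rangle$$
over $i=1,\dots,N+1$. For $i\le N$ the inner product is nonnegative, because (1) and $0\in\mathcal A_ix^*$ give $\langle v_k^i,z_k^i-x^*\rangle\ge\langle v_k^i,u_k^i-x^*\rangle\ge0$. Hence
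$$\begin{aligned}r_k^2-r_{k+1}^2&\ge d_k^2+2t_k\langle\mathcal Fz_k^N,x_{k+1}-x^*\rangle\\&\ge d_k^2+2t_k\big(\eta r_{k+1}^2-Ld_kr_{k+1}-g_k\big).\end{aligned}$$
The second line uses $\mathcal Fz_k^N=(\mathcal Fx_{k+1}-\mathcal Fx^*)+(\mathcal Fz_k^N-\mathcal Fx_{k+1})+\mathcal Fx^*$ and $\|z_k^N-x_{k+1}\|\le d_k$. Now (2) follows from
$$2t_kLd_kr_{k+1}\le\tfrac12d_k^2+2L^2t_k^2r_{k+1}^2\le\tfrac12d_k^2+\tfrac12\eta t_kr_{k+1}^2.$$

**Step 2.** *We show that, for each $\varepsilon>0$ and all sufficiently large $k$,*
$$r_{k+1}^2\le\max\Big\{\varepsilon,\ \frac{r_k^2}{1+\eta t_k}\Big\}.\tag{3}$$

Suppose that (3) fails for all $k$ in an infinite set $K$. For these $k$ we have $r_{k+1}^2>\varepsilon$, and the left side of (2) is negative. Therefore
$$\eta\varepsilon<\eta r_{k+1}^2+\frac{d_k^2}{t_k}\le4g_k\le4\|\mathcal Fx^*\|\,r_{k+1}.\tag{4}$$
It follows that $r_{k+1}\le R:=4\|\mathcal Fx^*\|/\eta$, and then that $d_k^2\le\eta R^2t_k$. Thus, after thinning $K$, we have $d_k\to0$ and $x_{k+1}\rightharpoonup\bar x$ along $K$ for some $\bar x\in\mathcal H$.

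Fix $i\le N$. By (1), (A2) and (A3),
$$\|v_k^i\|\le\frac{d_k}{a\beta},\qquad\|u_k^i-x_{k+1}\|\le\|u_k^i-z_k^{i-1}\|+\|z_k^{i-1}-x_{k+1}\|\le\frac{d_k}{a}+(N+1)d_k .$$
So $v_k^i\to0$ and $u_k^i\rightharpoonup\bar x$ along $K$. For any $(u,v)\in\mathcal G(\mathcal A_i)$, passing to the limit in $\langle v-v_k^i,u-u_k^i\rangle\ge0$ gives $\langle v,u-\bar x\rangle\ge0$. By Lemma 1, $\bar x\in\mathcal C$. Now (4) and (VIP) yield
$$\eta\varepsilon\le4\lim_{k\in K}g_k=4\langle\mathcal Fx^*,x^*-\bar x\rangle\le0,$$
a contradiction.

**Step 3.** *We show that $r_n\to0$.*

Given $\varepsilon>0$, choose $m$ such that (3) holds for all $k\ge m$. By induction,
$$r_n^2\le\max\Big\{\varepsilon,\ r_m^2\prod_{k=m}^{n-1}(1+\eta t_k)^{-1}\Big\}\qquad(n>m).$$
The product tends to zero because $\sum_kt_k=\infty$. Hence $\limsup_nr_n^2\le\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

## 4. Numerical Results

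Suppose $\mathcal F=\nabla\varphi$, where $\varphi$ is convex with a strongly monotone, Lipschitz continuous gradient. Then (VIP) is the optimality condition for minimizing $\varphi$ over $\mathcal C$, so Algorithm 1 converges to the minimizer. In the following instance the iterates can be computed exactly.

**Example 1.** Let $\mathcal H=\mathbb R$, $N=1$, and let $\mathcal A_1$ be the normal cone operator of $\mathcal C=(-\infty,0]$. Each resolvent is the map $x\mapsto\min\{x,0\}$. Take $\varphi(x)=\frac12(x-1)^2$, so that $\eta=L=1$ and $x^*=0$. With $x_0=1$ and $\mu=\beta_k^1=\gamma_k^1=1$, induction gives $z_k^1=0$ and $x_{k+1}=\alpha_k$. Table 1 shows the errors for $\alpha_k=1/(k+3)$ when $k$ is even and $\alpha_k=2/(k+3)$ when $k$ is odd.

**Table 1.** Exact errors in Example 1.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $r_k$ | 1 | 1/3 | 1/2 | 1/5 | 1/3 | 1/7 | 1/4 | 1/9 | 1/5 |

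**Remark 1.**

- Here $r_{k+1}>r_k$ for every odd $k$, so the term $\varepsilon$ in (3) cannot be omitted.
- The formula $x_{k+1}=\alpha_k$ holds for every sequence satisfying (A1). The hypotheses of Theorem 1 therefore imply no rate of convergence that is independent of the step sizes.

## 5. Conclusion

- Under (A1)–(A3), we proved the strong convergence theorem of [6] from inequality (2), one weak limit and an induction.
- The proof does without the preliminary boundedness argument, the comparison of resolvents with different parameters, the demiclosedness principle for nonexpansive mappings, and the sequence lemmas of [7–10].
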